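# Entropic Cost and Maximum-Entropy Equilibria in Dynamic Games: When They Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when two models of bounded rationality in dynamic games prescribe the same behavior. One is the Entropic Cost Equilibrium (ECE) of Mehr, Wang, and Schwager, and the other is the feedback Nash equilibrium of the entropy-regularized game. We answer the question for navigation games, in which any number of agents have linear dynamics, nonlinear private costs, and pairwise collision penalties. For time-invariant costs, and all but trivially short horizons, the two models share an equilibrium if and only if every private cost is quadratic and every collision penalty vanishes. No convexity, weak coupling, or uniqueness is assumed. The proof rests on a characterization of the normal law: a light-tailed density whose exponential tilts all have the same entropy is Gaussian. For the inverse problem, we show that refitting the costs within this class cannot make one model reproduce the other. Finally, we give a two-agent game in which long-range coupling restores agreement with a non-Gaussian policy.

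## I. Introduction

In this article, we compare two ways of making the agents in a dynamic game noisy. In an Entropic Cost Equilibrium (ECE) [1], each agent draws its action from the Boltzmann distribution of its expected remaining cost. In a maximum-entropy equilibrium (MEE), each agent minimizes its expected cost minus the entropy of its present and future policies.

Theorem 1 of [1] asserts that these notions are equivalent. (We refer throughout to the arXiv version of October 2021.) However, the step from (18) to (19) in its proof identifies a value that includes future entropy with one that does not. Adding future entropy to the definition of ECE would repair the theorem, but it would change the model. The distinction has no effect on the linear-quadratic-Gaussian policies of [1], whose entropy is independent of the state.

This raises a question: in which other games do the two models agree? Agreement requires only that no agent can influence its own expected future entropy. Since entropy is a single number per state, and a cost is an arbitrary function, one might expect a large family of nonlinear examples. We show that in a broad class of goal-reaching and collision-avoidance games, modeled on the simulations of [1], there are none.

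Our contributions are the following:

- We prove that constant entropy characterizes the Gaussian among light-tailed natural exponential families.
- We determine exactly which navigation games with time-invariant costs have an ECE that is also an MEE. For fully actuated agents, we also treat time-varying costs.
- We show that, outside the quadratic case, an ECE of one such game is not an MEE of any other.
- We construct a two-agent game outside this class where the notions agree although a policy is not Gaussian.

Section II reviews earlier work, and Section III fixes notation. Section IV proves the characterization of the Gaussian, which Section V applies to navigation games. Section VI treats cost learning, Section VII gives the example, and Section VIII concludes.

## II. Related Work

### A. Single-Agent Boltzmann and Maximum-Entropy Policies

Maximum-entropy control, including the linear-quadratic case, is developed in [2]. It is well known that the Boltzmann backup differs from the log-sum-exp backup [3]. The effect of omitting future entropy was studied experimentally in [4], [5], and the entropy bonus was recently axiomatized in [6]. These works do not characterize the costs for which the two policies are equal.

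In continuous time, control-affine dynamics and quadratic control costs give Gaussian policies of constant covariance even for nonlinear state costs [7]. The rigidity proved here is therefore a discrete-time phenomenon.

### B. Multi-Agent Equilibria

ECE is a continuous version of the logit agent quantal response equilibrium [8]. Entropy-regularized Markov games are studied in [9], [10]. The closest work is [11], which explicitly distinguishes the two notions in finite games and gives an update rule for each. We do not claim the distinction, or the elementary Lemma 1 below, as new. To our knowledge, no converse to the linear-quadratic case has been proved before, even for one agent.

### C. Characterizations of the Gaussian

Gaussian exponential families have been characterized through their medians [12] and quantiles [13]. We know of no earlier characterization by constant entropy. Our proof ends in the classical way, with Hadamard factorization and the theorem of Marcinkiewicz [14]. The new step is to exclude complex zeros of the moment generating function by means of the entropy.

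## III. Preliminaries

Agents $i\in[N]$ act at times $1,\dots,T$. Given the joint state $s$, they draw their actions independently from Borel policy densities $\pi^i_t(\cdot|s)$. Agent $i$ pays the stage cost $c^i_t$. We write $h$ for differential entropy and set $H^i_t(s)=h(\pi^i_t(\cdot|s))$. For a policy profile $\boldsymbol\pi$, define

$$
\begin{aligned}
\bar Q^i_t(s,a)&=\mathbb E\Big[\sum_{k=t}^T c^i_k(s_k,\boldsymbol a_k)\,\Big|\,s_t=s,\ a^i_t=a\Big],\\
K^i_t(s,a)&=\mathbb E\Big[\sum_{k=t+1}^T H^i_k(s_k)\,\Big|\,s_t=s,\ a^i_t=a\Big].
\end{aligned}
$$

**Definition 1.** A profile is an *ECE* if, for all $i,t,s$,

$$\pi^i_t(a|s)\propto \exp\big(-\bar Q^i_t(s,a)\big).\tag{1}$$

It is an *MEE* if, for all $i,t,s$,

$$\pi^i_t(a|s)\propto \exp\big(-\bar Q^i_t(s,a)+K^i_t(s,a)\big).\tag{2}$$

In each case, the expectations involved must converge absolutely.

Equation (1) is Definition 2 of [1]. Equation (2) is the standard dynamic programming form of feedback Nash equilibrium for the costs $c^i_t-H^i_t$. Dividing one equation by the other gives the following criterion.

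**Lemma 1.** *An equilibrium of either kind is also of the other kind if and only if each $K^i_t(s,\cdot)$ is finite and almost everywhere constant.*

We write $\langle d\rangle=1+|d|$. The notation $X\lesssim Y$ means $X\le CY$ for a constant depending only on the game. The *tilts* of a density $q$ are the densities $q_\theta(y)\propto e^{\theta\cdot y}q(y)$. We use two elementary facts.

**Fact 1.** Let $q$ be a positive density with all exponential moments.

(a) The mass that $q_\theta$ gives to a bounded set tends to zero as $|\theta|\to\infty$. Indeed,
$$q_\theta(|y|\le R)\le e^{-|\theta|}\big/\min_{|\omega|=1}q(\omega\cdot y\ge R+1).$$

(b) If $\varphi$ has polynomial growth and $\int\varphi q_\theta=0$ for all $\theta$, then $\varphi=0$ almost everywhere, by uniqueness of Laplace transforms. In particular, convolution with a nondegenerate Gaussian is injective on such functions.

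**Fact 2.** Let $\sigma$ be a density of finite entropy, let $f$ be bounded, and put $\lambda=e^{-f}/\mathbb E_\sigma e^{-f}$. With constants depending only on a bound for $|f|$,

$$\lambda\lesssim1,\qquad |\lambda\log\lambda|\lesssim|\lambda-1|\lesssim |f|+\mathbb E_\sigma|f|,\qquad |\log\mathbb E_\sigma e^{-f}|\lesssim\mathbb E_\sigma|f|.$$

Moreover,

$$h(\lambda\sigma)-h(\sigma)=-\mathbb E_\sigma[(\lambda-1)\log\sigma]-\mathbb E_\sigma[\lambda\log\lambda].\tag{3}$$

## IV. Exponential Families of Constant Entropy

Suppose that one agent moves from $x$ to $y$ at cost $\frac12|y-x|^2+u(y)$. As $x$ varies, its Boltzmann distribution runs through the tilts of a fixed density. Lemma 1 thus leads us to ask when tilting leaves entropy unchanged.

**Theorem 1.** *Let $q$ be a density on $\mathbb R^m$ with $\int e^{|y|^{1+\varepsilon}}q(y)\,dy<\infty$ for some $\varepsilon>0$. Suppose that every tilt has finite entropy and that $h(q_\theta)$ is constant on a set of positive Lebesgue measure. Then $q$ is Gaussian.*

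*Proof.* Define

$$\mathcal M(\theta)=\int e^{\theta\cdot y}q\,dy,\qquad \mathcal J(\theta)=\int e^{\theta\cdot y}q\log q\,dy.$$

Since $\log q=\log q_\theta-\theta\cdot y+\log\mathcal M(\theta)$, both integrals converge absolutely for every real $\theta$. They therefore extend to entire functions on $\mathbb C^m$. For real $\theta$,

$$h(q_\theta)=\log\mathcal M(\theta)-\frac{\theta\cdot\nabla\mathcal M(\theta)+\mathcal J(\theta)}{\mathcal M(\theta)}.$$

This function is real analytic, so it equals a constant $c$ everywhere.

Fix a unit vector $\omega$ and put $\mu(\zeta)=\mathcal M(\zeta\omega)$. On the real axis, $\log\mu$ equals

$$\chi(\zeta)=c+\frac{\zeta\mu'(\zeta)+\mathcal J(\zeta\omega)}{\mu(\zeta)},$$

which is meromorphic on $\mathbb C$. Hence $\chi'=\mu'/\mu$ as meromorphic functions. The derivative of a meromorphic function has residue zero at every pole, whereas $\mu'/\mu$ has residue $k$ at a zero of order $k$. Thus $\mu$ has no zeros.

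Young's inequality and the tail assumption give $|\mu(\zeta)|\le C\exp(C|\zeta|^{1+1/\varepsilon})$. By Hadamard's theorem, a zero-free entire function of finite order is the exponential of a polynomial. Marcinkiewicz's theorem [14] states that if a characteristic function is the exponential of a polynomial, then the polynomial has degree at most two. Every one-dimensional projection of $q$ is therefore Gaussian, and so is $q$. ∎

The converse holds because the tilts of a Gaussian are its translates.

*Remark 1.* At low temperature, the entropy of a Boltzmann distribution is governed by the Hessian determinant of the cost. Theorem 1 can thus be viewed as a positive-temperature analogue of the Jörgens–Calabi–Pogorelov theorem, by which a smooth convex function on $\mathbb R^m$ with constant positive Hessian determinant is quadratic. Theorem 1 needs neither convexity nor smoothness.

## V. Comparing the Two Equilibria

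### A. Navigation Games

Each agent has a state $s^i\in\mathbb R^{n_i}$, an action $a^i\in\mathbb R^m$, and a position $p^i=L^is^i\in\mathbb R^m$. Its dynamics and costs are

$$
\begin{aligned}
s^i_{t+1}&=A^is^i_t+B^ia^i_t+w^i_t,\\
c^i_t&=u^i_t(p^i)+\sum_{j\ne i}F^{ij}_t(p^i-p^j)+\tfrac12(a^i)^{\mathsf T}R^ia^i,
\end{aligned}
$$

where the $w^i_t$ are independent standard Gaussians and $R^i\succ0$.

**Definition 2.** Such a game is a *navigation game* if the following hold.

1. Each $A^i$ is invertible. For a common integer $r\ge1$, we have $L^i(A^i)^kB^i=0$ for $0\le k\le r-2$, while $D^i_0=L^i(A^i)^{r-1}B^i$ and $D^i_1=L^i(A^i)^rB^i$ are invertible.
2. Each private cost $u^i_t$ is continuous, nonnegative, and of polynomial growth.
3. Each penalty $F^{ij}_t$ is continuous, does not change sign, and satisfies $|F^{ij}_t(d)|\lesssim\langle d\rangle^{-\beta}$ for some $\beta>\max\{2,m-2\}$.

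Condition 1 covers single integrators, and double integrators under either Euler or exact discretization. Condition 3 covers Gaussian, exponential, and compactly supported penalties of any strength. No relation between $F^{ij}$ and $F^{ji}$ is required. Unequal temperatures can be absorbed by rescaling the agents' costs.

The last time at which an action affects a position within the horizon is $\tau=T-r$. By backward induction, both notions give $\pi^i_t=\mathcal N(0,(R^i)^{-1})$ for $t>\tau$. They consequently impose the same equations at time $\tau$, which we now record.

Put $x^i=L^i(A^i)^rs^i_\tau$ and $y^i=x^i+D^i_0a^i_\tau$. Then $p^i_T=y^i+\xi^i$, where the $\xi^i$ are independent, centered, nondegenerate Gaussians. Define

$$\bar u^i(y)=\mathbb E\,u^i_T(y+\xi^i),\qquad W^{ij}(d)=\mathbb E\,F^{ij}_T(d+\xi^i-\xi^j).$$

With $M^i=(D^i_0)^{-\mathsf T}R^i(D^i_0)^{-1}$, let

$$\sigma^i_x(y)=\frac1{Z^i(x)}\exp\Big(-\tfrac12(y-x)^{\mathsf T}M^i(y-x)-\bar u^i(y)\Big),\tag{4}$$

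where $Z^i(x)$ is the normalizing constant. This is the tilt of $\sigma^i_0$ by $M^ix$. In either equilibrium, the density of $y^i$ given $s_\tau$ satisfies

$$\rho^i\propto\sigma^i_{x^i}e^{-f^i},\qquad f^i(y)=\sum_{j\ne i}\int W^{ij}(y-y')\rho^j(y')\,dy'.\tag{5}$$

The $f^i$ are uniformly bounded, so $\rho^i\lesssim\sigma^i_{x^i}$. System (5) may have many solutions, and we allow an equilibrium to select among them in any Borel manner.

### B. Rigidity

We call a polynomial of degree at most two *quadratic*.

**Theorem 2.** *Consider a navigation game with $T\ge r+2$. If some profile is both an ECE and an MEE, then every $u^i_T$ is quadratic and every $F^{ij}_T$ vanishes identically.*

*Proof.* See Appendix A. ∎

The bound on $T$ is sharp, since all $K^i_t$ are constant when $T\le r+1$.

**Corollary 1.** *Consider a navigation game with $T\ge r+2$.*

*(a) If the costs are time-invariant, then a common equilibrium exists if and only if all $u^i$ are quadratic and all $F^{ij}$ vanish.*

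*(b) Suppose that $L^i=I$ for all $i$, and allow time-varying costs. If a common equilibrium exists, then $u^i_t$ is quadratic and $F^{ij}_t=0$ for all $i\neq j$ and $3\le t\le T$. Conversely, these conditions make the two sets of equilibria equal.*

*Proof.* Necessity in (a) is Theorem 2. Conversely, quadratic costs without interaction give separate linear-quadratic problems. Backward induction yields Gaussian policies of constant covariance, so Lemma 1 applies.

In (b), we have $r=1$. By Theorem 2, the policies at time $T-1$ have constant entropy. Moreover, agent $i$'s expected control cost at time $T-1$ plus its expected cost at time $T$ is a nonnegative quadratic function of $s^i_{T-1}$. Add this function to $u^i_{T-1}$ and shorten the horizon by one. This changes the earlier $\bar Q$ and $K$ only by constants, so the shorter game also has a common equilibrium. Induction proves the first claim. For the converse, all policies at times $t\ge2$ have constant entropy under either notion. ∎

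*Remark 2.* The negative conclusions are not vacuous, because every navigation game has an MEE. Inductively, each regularized value differs from its value without penalties by a bounded Borel function, which the Gaussian noise makes bounded and Lipschitz. The stage equations then define a continuous self-map of a convex set of uniformly bounded, uniformly Lipschitz corrections to the exponent in (2). This set is compact under locally uniform convergence, so the Schauder–Tychonoff theorem gives a fixed point. The fixed points have closed graph in $s$, and hence admit a Borel selection.

## VI. Learning Costs Under the Other Model

In an inverse game, the costs are free parameters. The difference between the models would matter less if different learned costs could absorb it. Within navigation games with time-invariant costs, they cannot.

**Theorem 3.** *Let $G$ and $\hat G$ be navigation games with time-invariant costs, the same matrices $A^i,B^i,L^i$, and the same horizon $T\ge r+2$. If an ECE of $G$ is an MEE of $\hat G$, then their costs agree up to additive constants, the private costs are quadratic, and all penalties vanish.*

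*Proof.* The policies at time $T$ give $R^i=\hat R^i$. Comparing (5) in the two games shows that, for every $s_\tau$, the function

$$(\bar u^i-\hat{\bar u}^i)(y)+\sum_{j\ne i}\int(W^{ij}-\hat W^{ij})(y-y')\rho^j(y')\,dy'$$

is constant in $y$. Let $|x^j|\to\infty$ for all $j\ne i$. The sum tends to zero by Fact 1(a), so $\bar u^i-\hat{\bar u}^i$ is constant. The sum is then constant in $y$ at every state. It must be zero, because it tends to zero as $|y|\to\infty$.

Now fix $j\ne i$ and $x^j$, and send every other $x^k$ to infinity. Facts 1(a) and 2 give $\rho^j\to\sigma^j_{x^j}$ in $L^1$, and the other terms of the sum tend to zero. Therefore

$$\int(W^{ij}-\hat W^{ij})(y-y')\sigma^j_{x^j}(y')\,dy'=0\quad\text{for all }y,\ x^j.$$

Fact 1(b) gives $W^{ij}=\hat W^{ij}$. By injectivity of Gaussian convolution, $F^{ij}=\hat F^{ij}$ and $u^i-\hat u^i$ is constant. The profile is thus a common equilibrium of $G$, and Corollary 1(a) finishes the proof. ∎

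## VII. A Non-Gaussian Example

The preceding results might suggest that agreement always forces Gaussian policies. Strategic interaction provides an exception: one agent's response can remove another agent's control over its own entropy.

Consider two scalar agents with $s^i_{t+1}=s^i_t+a^i_t+w^i_t$, horizon $T=3$, and costs

$$c^1=F(s^1-s^2)+\tfrac12(a^1)^2,\qquad c^2=\tfrac12(s^2-2s^1)^2+\tfrac12(a^2)^2.$$

Here $F$ is any nonzero penalty satisfying condition 3. The coupling in $c^2$ does not decay, so this is not a navigation game.

**Theorem 4.** *In this game, the sets of ECE and MEE are equal and nonempty. Agent 1's policy at time 2 is non-Gaussian at every state.*

*Proof.* At time 3, both policies are standard Gaussian. The two notions therefore impose the same equations at time 2. Let $\mu^i$ be the mean of $s^i+a^i$ at that time. Agent 2's equation says that

$$s^2+a^2\sim\mathcal N\big(\mu^1+s^2/2,\ 1/2\big).$$

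Let $\bar F=F*\mathcal N(0,5/2)$ and $q(v)\propto e^{-v^2/2-\bar F(v)}$. Agent 1's equation says that $v=s^1+a^1-\mu^2$ has density $q_\theta$, where $\theta=s^1-\mu^2$.

The mean $\bar v(\theta)$ of $q_\theta$ is continuous and strictly increasing, and $\bar v(\theta)-\theta$ is bounded. Thus $\bar v$ is a bijection of $\mathbb R$. Consistency of the means requires

$$\bar v(\theta)=\mu^1-\mu^2=-s^2/2.$$

There is exactly one solution, and $\theta=\theta(s^2)$ does not depend on $s^1$. Since $\bar F$ is bounded and nonconstant, $q_\theta$ is not Gaussian.

It follows that $H^1_2$ is a bounded function of $s^2$ alone, while $H^2_2$ is constant. Agent 1's action at time 1 does not affect $s^2_2$. Lemma 1 now shows that the equilibrium sets are equal.

It remains to solve (1) at time 1. Agent 1's remaining cost at time 2 is $F(s^1-s^2)$ plus a function of $s^2$. Agent 2's is

$$\tfrac12(s^2-2s^1)^2+\big(s^1-s^2-\theta(s^2)\big)^2+2\operatorname{Var}(q_{\theta(s^2)})+\text{const}.$$

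The terms here that involve $s^2$ are affine in $s^1$. Hence agent 2's response at time 1 depends on agent 1 only through its mean action. The mean of agent 1's response is uniformly bounded, because $F$ is bounded. Composing the responses gives a bounded map of agent 1's mean action, jointly continuous in that mean and the state. It has a fixed point by the intermediate value theorem. The smallest fixed point is lower semicontinuous in the state, and so defines a Borel equilibrium. ∎

## VIII. Conclusion

We determined when entropic cost equilibria and maximum-entropy equilibria coincide in navigation games. With time-invariant costs, any nonquadratic private cost or nonzero collision penalty separates them, and no change of costs within the class reconciles them. Long-range coupling can nevertheless produce exact agreement with non-Gaussian policies.

*Limitations and Future Work:* We have not classified games with nonlinear dynamics, long-range coupling, or sign-changing penalties. Theorem 4 shows that long-range coupling has a different answer. We do not know whether the tail assumption in Theorem 1 or the bound on $\beta$ can be weakened. Our results concern exact equality, and they do not bound the distance between the equilibria, which may be small for short time steps.

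## Appendix A: Proof of Theorem 2

Let $\boldsymbol\pi$ be a common equilibrium. Throughout, $s$ denotes the state at time $\tau-1\ge1$. We first isolate one agent and apply Theorem 1. We then isolate a pair and show that a nonzero penalty between them cannot decay as fast as assumed.

**Step 1: the entropy condition.** Write (4) as $\sigma^i_x=e^{-\mathcal E}/Z^i(x)$, where $\mathcal E\ge0$. We have $Z^i\lesssim1$, and Jensen's inequality shows that $-\log Z^i$ grows at most polynomially. It also gives

$$\exp\big(\tfrac12\mathbb E_{\sigma^i_x}\mathcal E\big)\le\frac1{Z^i(x)}\int e^{-\mathcal E/2}\lesssim\frac1{Z^i(x)}.$$

Thus $\mathbb E_{\sigma^i_x}|\log\sigma^i_x|$ has polynomial growth in $x$. By (3), $h(\rho^i)$ has polynomial growth in $x^i$, uniformly in the rest of the state.

The entropy $H^i_\tau$ differs from $h(\rho^i)$ by a constant, and all later entropies are constant. Lemma 1 therefore gives

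$$\mathbb E\big[h(\rho^i)\,\big|\,s,\ a^i_{\tau-1}=a\big]\quad\text{is independent of }a.\tag{6}$$

This holds for every $a$, since the Gaussian noise makes the expression continuous in $a$.

**Step 2: separating the agents.** Consider (2) at time $\tau-1$. Positions before time $T-1$ do not depend on the current actions. Given $s_\tau$, agent $i$'s expected control cost at time $\tau$, plus its expected position cost at time $T$, minus $H^i_\tau$, equals

$$-\log Z^i(x^i)-\log\mathbb E_{\sigma^i_{x^i}}e^{-f^i}+\text{const}.$$

Consequently $\pi^i_{\tau-1}(a|s)\propto\nu^i(a|s^i)e^{-g^i(s,a)}$, where

$$
\begin{aligned}
\nu^i(a|s^i)&\propto\exp\big(-\tfrac12a^{\mathsf T}R^ia-V^i(A^is^i+B^ia)\big),\\
V^i(A^is^i+B^ia)&=\mathbb E\big[u^i_{T-1}(p^i_{T-1})-\log Z^i(x^i)\,\big|\,s^i,a\big],\\
g^i(s,a)&=\mathbb E\Big[\sum_{k\ne i}F^{ik}_{T-1}(p^i_{T-1}-p^k_{T-1})-\log\mathbb E_{\sigma^i_{x^i}}e^{-f^i}\,\Big|\,s,a\Big].
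\end{aligned}
$$

The function $V^i$ is finite and bounded below, and $g^i$ is uniformly bounded. In particular, $\pi^i_{\tau-1}\lesssim\nu^i$.

By *solo play* we mean that the agents independently use $\nu^k$ at time $\tau-1$ and $\sigma^k_{x^k}$ at time $\tau$. Put

$$I(s)=\mathbb E^{\mathrm{solo}}_s\sum_{k\ne l}\ \sum_{t=T-1}^{T}\langle p^k_t-p^l_t\rangle^{-\beta}.$$

At both times, the equilibrium densities are bounded by constant multiples of the solo densities. Fact 2 therefore gives $\mathbb E_{\nu^i}|g^i|\lesssim I(s)$, and then

$$\|\pi^i_{\tau-1}(\cdot|s)-\nu^i(\cdot|s^i)\|_{L^1}\lesssim I(s).\tag{7}$$

To *push* agent $k$ by $b\in\mathbb R^m$ means to replace $s^k$ by $s^k+(A^k)^{-1}B^kb$. In terms of the original $s^k$, its next state is then $A^ks^k+B^ka'+w^k$, where $a'=a+b$. Under solo play, the density of $a'$ is the tilt of $\nu^k(\cdot|s^k)$ by $R^kb$.

By Fact 1(a), $a'$ tends to infinity in probability as $|b|\to\infty$. So do $p^k_{T-1}$ and $x^k$, since $D^k_0$ and $D^k_1$ are invertible. Applying Fact 1(a) to (4) gives the same conclusion for $p^k_T$.

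**Step 3: the private costs are quadratic.** Fix $i$ and $s^i$, and push all other agents to infinity. Their $x^k$ tend to infinity in probability under $\boldsymbol\pi$ too, because $\pi^k_{\tau-1}\lesssim\nu^k$. Writing $\sigma=\sigma^i_{x^i}$, we have

$$
\begin{aligned}
|h(\rho^i)-h(\sigma)|&\lesssim\mathbb E_\sigma\big[(1+|\log\sigma|)(|f^i|+\mathbb E_\sigma|f^i|)\big],\\
|f^i(y)|&\lesssim\sum_{k\ne i}\int|W^{ik}(y-y')|\,\sigma^k_{x^k}(y')\,dy'.
\end{aligned}
$$

The resulting bound has polynomial growth in $x^i$, uniformly in the other $x^k$. For fixed $x^i$, it tends to zero as they tend to infinity. By dominated convergence in (6), $\mathbb E\,h(\sigma^i_{x^i})$ is independent of $a$, where

$$x^i=L^i(A^i)^{r+1}s^i+D^i_1a+L^i(A^i)^rw^i.$$

This is a nondegenerate Gaussian whose mean ranges over $\mathbb R^m$. By Fact 1(b), $h(\sigma^i_x)$ is almost everywhere constant in $x$.

The density $\sigma^i_0$ is bounded by a multiple of a Gaussian, so Theorem 1 applies. Hence $\bar u^i$ is quadratic. Gaussian convolution is injective and maps the quadratics onto themselves, so $u^i_T$ is quadratic.

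**Step 4: expanding the entropy of a pair.** We now know that $\sigma^k_{x^k}=\mathcal N(z^k,\Sigma^k)$ for every $k$. Here $\Sigma^k$ is constant and $z^k$ is an invertible affine function of $x^k$. Let $Y^k$ be independent variables with these laws, and put $\lambda^k=\rho^k/\sigma^k_{x^k}$.

We repeatedly use the inequality $\langle d+v\rangle^{-\beta}\le\langle d\rangle^{-\beta}\langle v\rangle^\beta$. It shows that averaging against a centered Gaussian, even with a polynomial weight, preserves decay of order $\beta$. In particular,

$$|f^k(y)|\lesssim\sum_{l\ne k}\langle y-z^l\rangle^{-\beta}.\tag{8}$$

Fix $i\ne j$. Write $W=W^{ij}$, $d=z^i-z^j$, and

$$\Xi(s_\tau)=h(\rho^i)-h(\mathcal N(0,\Sigma^i)),\qquad \ell=\tfrac12(Y^i-z^i)^{\mathsf T}(\Sigma^i)^{-1}(Y^i-z^i)-\tfrac m2.$$

Then $\mathbb E\ell=0$ and $\ell+m\ge\max\{|\ell|,m/2\}$. With $\lambda^i$ and $f^i$ evaluated at $Y^i$, equation (3) becomes

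$$\Xi=\mathbb E[\ell(\lambda^i-1)]-\mathbb E[\lambda^i\log\lambda^i].$$

Fact 2 and (8) give $|\Xi|\lesssim\sum_{k\ne i}\langle z^i-z^k\rangle^{-\beta}$. Letting $|a|\to\infty$ in (6), we conclude that

$$\mathbb E[\Xi(s_\tau)\mid s,\ a^i_{\tau-1}=a]=0\quad\text{for all }s,a.\tag{9}$$

Next, we have $\mathbb E[\ell\lambda^i]=\mathbb E[\ell(e^{-f^i}-1)]/\mathbb Ee^{-f^i}$ and $0\le\mathbb E[\lambda^i\log\lambda^i]\le\mathbb E(\lambda^i-1)^2$. Taylor's formula therefore yields

$$|\Xi+\mathbb E[\ell f^i]|\lesssim\mathbb E\big[(\ell+m)|f^i|(|f^i|+\mathbb E|f^i|)\big].$$

The $j$th term of $f^i(y)$ is $\mathbb E[W(y-Y^j)\lambda^j(Y^j)]$. On the left side, replace $\lambda^j$ by $1$, using $|\lambda^j-1|\lesssim|f^j|+\mathbb E|f^j|$. On the right side, use $\lambda^j\lesssim1$ in the first factor $|f^i|$. Bounding the remaining factors, and all terms from other agents, by (8) gives

$$|\Xi+\Phi(d)|\lesssim\Psi(d)+\sum_{k\notin\{i,j\}}\big(\langle z^i-z^k\rangle^{-\beta}+\langle z^j-z^k\rangle^{-\beta}\big),\tag{10}$$

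where

$$
\begin{aligned}
\Phi(d)&=\mathbb E[\ell\,W(Y^i-Y^j)],\qquad \Psi(d)=\mathbb E\big[(\ell+m)\,|W(Y^i-Y^j)|\,\eta\big],\\
\eta&=\langle Y^i-z^j\rangle^{-\beta}+\langle z^i-Y^j\rangle^{-\beta}+\langle d\rangle^{-\beta}.
\end{aligned}
$$

Both $\Phi$ and $\Psi$ are bounded and continuous.

**Step 5: removing the other agents and the entropy.** For each integer $n$, push the agents $k\notin\{i,j\}$ one after another, each far enough relative to its predecessors. We can thus arrange that, under solo play, their $z^k$, their positions at times $T-1$ and $T$, and their mutual distances at those times all tend to infinity in probability as $n\to\infty$.

Let $\Xi_n(s^i_\tau,s^j_\tau)$ be the average of $\Xi$ over the solo laws of these agents' states $s^k_\tau$. If $N=2$, take $\Xi_n=\Xi$. These functions are uniformly bounded, so a subsequence has a weak-star limit $\Xi_\infty$ in $L^\infty$. Define the bounded continuous function

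$$\Gamma(v^i,v^j)=\mathbb E\,\Xi_\infty(v^i+w^i,v^j+w^j).$$

Fix $v^i$ and $s^j$. In (9), take the other agents' states as above, and take

$$s^i=(A^i)^{-1}(v^i+B^ib_n),\qquad a=-b_n,$$

with $|b_n|$ so large that $I(s)\to0$. Agent $i$'s next state is $v^i+w^i$ for every $n$. By (7), the other agents' policies can be replaced by their solo policies with vanishing error. The limit of (9) is therefore

$$\int\Gamma(v^i,A^js^j+B^ja')\,\nu^j(a'|s^j)\,da'=0.$$

Pushing agent $j$ gives the same identity for every tilt of $\nu^j(\cdot|s^j)$. Fact 1(b) and the invertibility of $A^j$ imply $\Gamma=0$, and hence $\Xi_\infty=0$.

Now average (10) in the same way. The last sum tends to zero pointwise and boundedly. Testing against nonnegative integrable functions, and then using continuity, we obtain

$$|\Phi(d)|\lesssim\Psi(d)\quad\text{for all }d\in\mathbb R^m.\tag{11}$$

**Step 6: the penalty vanishes.** Suppose that $F^{ij}_T\not\equiv0$. Since it has one sign, $W$ has one sign and no zeros. Put $U(d)=\mathbb E|W(Y^i-Y^j)|$ and $S=\Sigma^i+\Sigma^j$. Differentiating the Gaussian density gives

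$$\tfrac12\operatorname{tr}\big(\Sigma^i\nabla^2U(d)\big)=\mathbb E\big[\ell\,|W(Y^i-Y^j)|\big]=\pm\Phi(d).$$

The function $|W|$ is bounded below on the unit ball and decays with order $\beta$. Hence

$$\exp\big(-\tfrac12d^{\mathsf T}S^{-1}d-C|d|\big)\lesssim U(d)\lesssim\langle d\rangle^{-\beta}.\tag{12}$$

Let $\Omega$ be the event that $|Y^i-z^j|\le\delta|d|$ or $|z^i-Y^j|\le\delta|d|$. These two vectors have laws $\mathcal N(d,\Sigma^i)$ and $\mathcal N(d,\Sigma^j)$, and both inverse covariances are strictly larger than $S^{-1}$. For a sufficiently small fixed $\delta>0$, there is consequently a $c>0$ such that

$$\mathbb E[(\ell+m)\mathbf 1_\Omega]\lesssim\langle d\rangle^{m+2}\exp\big(-\tfrac12d^{\mathsf T}S^{-1}d-c|d|^2\big)\lesssim\langle d\rangle^{-\beta}U(d).$$

Outside $\Omega$, we have $\eta\lesssim\langle d\rangle^{-\beta}$. Thus $\Psi\lesssim\langle d\rangle^{-\beta}(|\Phi|+U)$. For large $|d|$, the term containing $|\Phi|$ can be absorbed into the left side of (11). After a linear change of variables that turns $\operatorname{tr}(\Sigma^i\nabla^2)$ into $\Delta$, we obtain

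$$\Delta U\le C_0|d|^{-\beta}U\quad\text{for large }|d|.$$

We finish with a standard barrier argument. Choose $\alpha$ with $\max\{0,m-2\}<\alpha<\beta$, and put $\psi(d)=|d|^{-\alpha}$. Since $\beta>2$,

$$\Delta\psi=\alpha(\alpha+2-m)|d|^{-2}\psi\ge C_0|d|^{-\beta}\psi\quad\text{for large }|d|.$$

Take $R_0$ so that both inequalities hold for $|d|\ge R_0$, and take $\kappa>0$ so that $\kappa\psi\le U$ on $|d|=R_0$. The difference $\kappa\psi-U$ tends to zero at infinity. If it were positive somewhere in $|d|>R_0$, it would attain a positive interior maximum. At that point,

$$0\ge\Delta(\kappa\psi-U)\ge C_0|d|^{-\beta}(\kappa\psi-U)>0,$$

which is impossible. Hence $U(d)\ge\kappa|d|^{-\alpha}$ for $|d|\ge R_0$. This contradicts the upper bound in (12), because $\alpha<\beta$. Therefore $F^{ij}_T\equiv0$. ∎
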